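# ALMOST MONOTONE VARIATIONAL INEQUALITIES REQUIRE EXPONENTIALLY MANY EVALUATIONS AT HIGH ACCURACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Lipschitz monotone variational inequality on the $n$-dimensional cube can be solved to within a gap $\varepsilon$ with a number of evaluations polynomial in $n$ and $\log(1/\varepsilon)$. We show that this fails under an arbitrarily slight relaxation of monotonicity. Fix $c>0$, and suppose that the two smallest eigenvalues of the symmetrized Jacobian satisfy $\lambda_1\ge -c\lambda_2$ everywhere. In the worst case, a randomized algorithm that learns the mapping through its values and derivatives then needs $2^{\Omega(n)}$ evaluations to reach a gap of $2^{-Cn}$, where $C$ depends on $c$. This holds even for gradients of smooth functions whose only stationary point is a nondegenerate global minimum. Consequently, among the convex, rotation-invariant and dimension-independent cones of Jacobians that admit all convex functions, the monotone cone is the largest one with polynomial evaluation complexity.

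**Keywords:** variational inequalities, monotonicity, gap function, oracle complexity.

## RÉSUMÉ

Fixons $c>0$ et affaiblissons l'hypothèse de monotonie en demandant seulement que les deux plus petites valeurs propres du jacobien symétrisé vérifient $\lambda_1\ge-c\lambda_2$. Tout algorithme qui n'accède à la fonction de coût que par ses valeurs et ses dérivées doit alors, dans le pire des cas, effectuer $2^{\Omega(n)}$ évaluations pour atteindre un écart de $2^{-C(c)n}$ sur le cube. Parmi les cônes convexes de jacobiens invariants par rotation, indépendants de la dimension et admettant toutes les fonctions convexes, le cône monotone est donc le plus grand pour lequel un nombre polynomial d'évaluations suffit.

## 0. INTRODUCTION

Our subject is the role of monotonicity in the efficient solution of variational inequalities over a compact convex set.

Dussault and Marcotte [5] contrast two families of methods. Path-following methods apply to every continuous mapping but are costly. Newton-type methods are fast, and can be made globally convergent when the mapping is monotone. Later work made this contrast precise. General problems require exponentially many evaluations (Hirsch, Papadimitriou and Vavasis [9]). Monotone problems are solvable in time polynomial in the dimension and in the number of digits required (Lüthi [11], Nemirovski, Onn and Rothblum [12]). So are problems that have a Minty solution, a global property which follows from monotonicity (Anagnostides, Farina, Sandholm and Zhang [2]).

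Monotonicity can be checked pointwise: the smallest eigenvalue $\lambda_1$ of the symmetrized Jacobian must be nonnegative. We ask whether a weaker pointwise test would do.

Some candidates are excluded by the hardness of finding stationary points in the plane (Vavasis [14], Hollender and Zampetakis [10]; see also Fearnley et al. [6]). A planar instance can be rescaled so that $\lambda_1\ge -c$, or padded with strongly monotone variables so that $\lambda_1\ge-c\lambda_3$. Neither device says anything about the condition

$$\lambda_1\ \ge\ -c\,\lambda_2 ,$$

which is unaffected by scaling and is inherited by restrictions to subspaces. This condition tolerates a single negative eigenvalue, and only if it is small compared with every other eigenvalue. There is reason to expect it to be harmless. When the offending direction is fixed, the problem reduces to a bisection over monotone problems, much as rank-one games reduce to a bisection over linear programs (Adsul et al. [1]).

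We prove that it is not harmless for any fixed $c>0$. In the model where the mapping is known through evaluations, reaching a gap of $2^{-C(c)n}$ takes exponentially many of them, even when the Jacobian is symmetric and the solution is unique. Every invariant Jacobian condition (Definition 3) that admits a nonmonotone matrix also admits our instances, for some $c$. Such a condition therefore has polynomial evaluation complexity if and only if it implies monotonicity.

As in [9], the solution is hidden at the end of a long path. The difficulty is to do this with so little negative curvature. Our way of hiding a segment of the path costs a constant factor in accuracy, so laying segments end to end would give only a logarithmic bound. We nest them instead, and obtain $2^d$ segments for the price of $d$.

Several tools are borrowed. For gradients, our condition is the $(1+c)$-plurisubharmonicity of Harvey and Lawson [8]. The slowly flaring profiles of Sections 2 and 3 are modelled on the necks of Gromov and Lawson [7] and on their use for $p$-convex sets by Sha [13]. Gaining convexity by exponentiation is classical. Revealing random directions one at a time is a standard argument in lower bounds (see Carmon et al. [4]).

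## 1. Problem definition

Let $\Phi\subset\mathbb R^n$ be convex and compact, and let $F:\Phi\to\mathbb R^n$ be continuously differentiable. The variational inequality problem asks for a zero in $\Phi$ of the gap function

$$g(x)=\max_{y\in\Phi}\,(x-y)^TF(x).$$

Norms are Euclidean or operator norms, $B(y,r)$ is a closed ball, and $\succeq$ is the semidefinite order. "Smooth" means $C^\infty$. For a square matrix $J$, the eigenvalues of $(J+J^T)/2$ are written $\lambda_1(J)\le\lambda_2(J)\le\cdots$.

**Definition 1.** Fix $c\in(0,1]$ and put $\Lambda(J)=\lambda_1(J)+c\lambda_2(J)$. The mapping $F$ is *$c$-almost monotone* if $\Lambda(F'(x))\ge0$ for all $x\in\Phi$.

The function $\Lambda=(1-c)\lambda_1+c(\lambda_1+\lambda_2)$ is concave and positively homogeneous. For symmetric matrices we thus have

$$\Lambda(S+S')\ge\Lambda(S)+\Lambda(S'),\qquad S\succeq S'\Rightarrow\Lambda(S)\ge\Lambda(S'),\qquad |\Lambda(S)|\le2\|S\|. \tag{1}$$

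We shall also use, for vectors $v,v'$ and $t>0$,

$$(v+v')(v+v')^T\preceq(1+t)\,vv^T+(1+1/t)\,v'v'^T. \tag{2}$$

**Definition 2.** The mapping $F$ is *$q$-normalized* if $F$ and its derivatives of order at most $q$ have norm at most 1 on $\Phi$. An *evaluation* at $x\in\Phi$ returns $F(x)$ and all the derivatives of $F$ that exist at $x$. An *algorithm* knows $\Phi$, makes evaluations adaptively and possibly at random, and returns a point of $\Phi$. Its other computations are free.

**Definition 3.** An *invariant Jacobian condition* is a sequence of sets $\mathcal C_n$ of $n\times n$ matrices such that:

1. $\mathcal C_n$ is a convex cone containing the symmetric positive semidefinite matrices.
2. If $J\in\mathcal C_n$ and $Q$ is orthogonal, then $Q^TJQ\in\mathcal C_n$.
3. For each $J\in\mathcal C_n$ there is $t>0$ such that $\operatorname{diag}(J,tI_m)\in\mathcal C_{n+m}$ for all $m$.

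The condition is *polynomial* if some algorithm, using a number of evaluations polynomial in $n$ and $\log(1/\varepsilon)$, achieves $g\le\varepsilon$ with probability at least $1/2$ for every 1-normalized $F$ on $[-1,1]^n$ whose Jacobians lie in $\mathcal C_n$.

Item 3 is what we mean by independence of the dimension: a problem stays admissible when uncoupled, sufficiently stiff variables are appended to it.

From now on $c$ is fixed, $d\ge1$ is an integer, $N=2^d$ and $n\ge32d$. Unless otherwise stated, constants, including those in $O(\cdot)$, depend on $c$ alone.

Fix a smooth nonincreasing function $\chi$, equal to 1 on $(-\infty,\frac12]$ and to 0 on $[1,\infty)$, with $|\chi'|\le3$. For parameters $\alpha\in(0,\frac12]$ and $\rho\in(0,1]$, put

$$p(r)=\frac{\alpha\rho}{16}\Big(\frac\rho r\Big)^{\alpha/2}.$$

This function tends to infinity as $r\to0$, and $rp(r)$ is increasing. On $(0,\rho]$,

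$$p'=-\frac{\alpha p}{2r},\qquad rp\le\frac{\alpha\rho^2}{16},\qquad p\,\Big|\frac{d}{dr}\chi(r/\rho)\Big|\le\frac{3\alpha}8. \tag{3}$$

## 2. A landscape of nested wells

We first build a function $u$ with $N$ local minima, and a curve $\Gamma$ through all its stationary points. The basic step inserts a second logarithmic pole into $\log\|x\|$. The coordinate vectors are $e_1,e_2,\dots$.

**Proposition 1.** There are constants $\delta\in(0,\frac14)$ and $K_0\ge4$, and a smooth function $U$ on $\mathbb R^n\setminus\{0,e_2\}$, given by a formula in $\|x\|$ and $r=\|x-e_2\|$ that does not involve $n$, such that:

1. $U=\log\|x\|$ for $r\ge\frac14$, and $U-\log r$ is constant for $r\le\delta/2$.
2. $\Lambda(\nabla^2U+K_0\nabla U\nabla U^T)>0$ everywhere.
3. $U$ has exactly one stationary point. It lies on the segment from $0$ to $e_2$, with $\delta<r<\frac14$. The Hessian there has $e_2$ as an eigenvector with negative eigenvalue, and is positive definite on $e_2^\perp$.
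4. The function $t\mapsto U(e_2+te_3)$ has a positive derivative for $t>0$.

*Proof.* Take $\alpha=c/2$ and $\rho=\frac14$ in (3), and choose $r_0<\frac18$ with $p(r_0)\ge6$. For $r\ge r_0$ let $\varphi(r)=\chi(4r)p(r)$. Then

$$0\le-\varphi'\le\alpha(\varphi/r+1),\qquad 4r\varphi\le\alpha\qquad(r\ge r_0). \tag{4}$$

Extend $\varphi$ smoothly so that $\varphi=1/r$ near $0$ and

$$0\le-\varphi'\le2\varphi/r,\qquad r\varphi\le1,\qquad\varphi\ge6\qquad(r\le r_0). \tag{5}$$

To do so, regard $\log(r\varphi)$ as a function of $\log(1/r)$. At $r_0$ it is negative and has slope $\alpha/2-1$. Continue it with slopes in $[-1,1]$ until it levels off at $0$.

Let $\tilde U=\log\|x\|-\int_r^\infty\varphi$ and $\nu=(x-e_2)/r$. With $A=\|x\|^{-2}+\varphi/r$, we have

$$\nabla\tilde U=\frac{x}{\|x\|^2}+\varphi\nu,\qquad
\nabla^2\tilde U=AI-\frac{2xx^T}{\|x\|^4}-\Big(\frac\varphi r-\varphi'\Big)\nu\nu^T .$$

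Applying (2) to $x/\|x\|^2=\nabla\tilde U-\varphi\nu$ gives

$$\nabla^2\tilde U+4\nabla\tilde U\nabla\tilde U^T\succeq AI-D\nu\nu^T,\qquad D=\varphi/r-\varphi'+4\varphi^2\ge0 .$$

The value of $\Lambda$ at the right-hand side is $(1+c)A-D$. For $r\ge\frac14$ it is positive because $D=0$. For $r_0\le r\le\frac14$ it is positive because (4) gives $D\le(1+c)\varphi/r+\frac12$, while $\|x\|^{-2}>\frac12$.

For $r\le r_0$, (5) gives $D\le7\varphi/r$, and $\|x\|^{-2}\le2$. Applying (2) to $\varphi\nu=\nabla\tilde U-x/\|x\|^2$ gives

$$D\nu\nu^T\preceq\frac{14}{r\varphi}\nabla\tilde U\nabla\tilde U^T+\frac{28}{36}\,\frac\varphi r\,I .$$

The last coefficient is less than $A$, and $r\varphi$ is bounded away from zero on $(0,r_0]$. Hence $\tilde U$ satisfies item 2 for some $K_0\ge4$.

Now put $U=\tilde U-\chi(r/\delta)\log\|x\|$, with $\delta$ so small that $\varphi=1/r$ on $(0,\delta]$. Item 1 holds. On the shell $\delta/2\le r\le\delta$, use the variable $(x-e_2)/\delta$. Since $\log\|e_2\|=0$, the function $U$ differs there from $\log r$ by a constant and a term of $C^2$ norm $O(\delta)$. For small $\delta$, therefore, item 2 holds for $U$, and $\nu^T\nabla U>0$ for $r\le\delta$.

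At a stationary point we thus have $r>\delta$, and $x$ and $\nu$ point in opposite directions. So $x=(1-r)e_2$ and $\varphi(r)=1/(1-r)$. As $\varphi$ is nonincreasing, this equation has exactly one root, which lies in $(\delta,\frac14)$. The Hessian there has the eigenvalue $\varphi'-\|x\|^{-2}<0$ along $e_2$, and the eigenvalue $A>0$ on $e_2^\perp$.

Finally, the derivative in item 4 is $\nu^T\nabla U>0$ for $t\le\delta$, and $t/(1+t^2)+\varphi(t)>0$ for $t\ge\delta$. ∎

Put $\sigma=\delta/16$. The landscape is assembled from three *models*. Each consists of a compact cell, a function and some arcs.

- **Branching model.** The cell is $B(0,4)$ minus the open balls of radius $4\sigma$ about $0$ and $e_2$. The function is $U$, and we call $B(e_2,\frac14)$ the *well*. The *entry*, *middle* and *exit* arcs are
 $$\{-te_1:t>0\},\qquad\{te_2:0<t<1\},\qquad\{\xi(t)e_2+te_3:t>0\}.$$
 Here $\xi$ is smooth and nonincreasing, equals 1 for $t\le1$ and 0 for $t\ge3$, and satisfies $|\xi'|<1$.
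- **Leaf model.** The cell is $B(0,4)$. The function is $\frac12\log\zeta(\|x\|^2)$, where $\zeta$ is smooth on $[0,\infty)$, $\zeta>0$, $\zeta'>0$, and $\zeta(t)=t$ for $t\ge1$. The single arc is $t\mapsto t(\cos\vartheta(t)\,e_1+\sin\vartheta(t)\,e_3)$, where $\vartheta$ increases smoothly from $0$ for $t\le-1$ to $\pi/2$ for $t\ge1$.
- **Outer model.** The cell is the shell $4\le\|x\|\le8$. The function is $\log\|x\|$. The arcs are the entry ray $\{-te_1:t>0\}$ and the exit ray $\{te_3:t>0\}$.

In each model the arcs are disjoint, regular and embedded. The derivative of the function along them vanishes only at its stationary points. On the exit arc of the branching model this follows from Proposition 1 for $t\le1$, and from $\xi\xi'+t>0$ for $t\ge1$.

We fix on the arcs a smooth positive *width function* $\ell$, equal to $\|x\|$ for $\|x\|\ge3$. In the branching model we also require $\ell=\|x\|$ on $B(0,8\sigma)$ and $\ell=\|x-e_2\|$ on $B(e_2,8\sigma)$.

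A *dyadic interval of depth $j$*, where $0\le j\le d$, is an interval $[i,k]\subseteq[0,N]$ whose endpoints are consecutive multiples of $2^{d-j}$. A sequence $b=(b_0,\dots,b_N)$ of unit vectors is *admissible* if $b_i\perp b_k$ for every dyadic interval $[i,k]$.

**Construction.** Let $b$ be admissible.

1. Put $y_0=0$. For each dyadic interval $[i,k]$ of depth $j<d$, with midpoint $m$, put $y_m=y_i+\sigma^jb_m$.
2. To each dyadic interval $[i,k]$ of depth $j$ attach the ball $B(y_i,4\sigma^j)$. Place in it a copy of the branching model if $j<d$, and of the leaf model if $j=d$. The copy has origin $y_i$ and unit of length $\sigma^j$. Its vectors $e_1,e_3$ are $b_i,b_k$, and, if $j<d$, its vector $e_2$ is $b_m$.
3. Fill the exterior of $B(0,4)$ with copies of the outer model. They have origin $0$, units $1,2,4,\dots$, and $e_1=b_0$, $e_3=b_N$.
4. Put $u=\log\|x\|$ outside $B(0,4)$. On each remaining cell, let $u$ be the model function plus the constant that makes $u$ continuous. Let $\Gamma$ be the union of the parts of the arcs that lie in their cells. Transfer $\ell$ to $\Gamma$, multiplying it by the unit of the cell.

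Three features of this construction will be used.

First, the two holes of the cell $[i,k]$ are exactly the balls of $[i,m]$ and $[m,k]$. Near the boundary of a hole, the two adjacent models prescribe the same logarithm up to a constant, the same two radial segments and the same width. Hence $u$ is smooth, and $\Gamma$ is a single smooth curve that arrives along $\{-tb_0\}$ and leaves along $\{tb_N\}$. Each cell has a neighborhood, of width $\sigma$ in its own unit, on which its model remains valid.

Second, the additive constants in step 4 are $O(d)$. Neither these constants nor the lengths of the pieces of $\Gamma$ depend on $b$. The center $y_i$ depends only on $b_0,\dots,b_i$.

Third, the models are invariant under the orthogonal maps that fix $e_1,e_2,e_3$. Any point can be rotated into $\mathbb R^4$ by such a map. There the Hessian of an invariant function consists of a $4\times4$ block and a multiple of the identity, so its two smallest eigenvalues are the same as in dimension 6. The norms of the derivatives are also the same as in dimension 6, since a point and a direction can be rotated together into $\mathbb R^5$. *Compactness arguments on the models therefore give constants independent of $n$, $d$ and $b$.*

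Let $\gamma(s)$ parametrize $\Gamma$ by arc length, with $\gamma(0)=5b_N$. The *tube of width $\rho$* is the set of points

$$x=\gamma(s)+r\nu,\qquad\|\nu\|=1,\quad\nu\perp\tau:=\gamma'(s),\quad 0\le z:=r/\ell(s)\le\rho .$$

From here on, $r$ and $\nu$ have this meaning. We write $\Pi=I-\tau\tau^T-\nu\nu^T$.

**Proposition 2.** After increasing $K_0$, the matrix $M_0=\nabla^2u+K_0\nabla u\nabla u^T$ satisfies $\Lambda(M_0)>0$ everywhere. All stationary points of $u$ lie on $\Gamma$. Moreover, there are constants $\rho_0,\mu,\kappa\in(0,\frac1{10}]$ for which the following holds in the tube of width $\rho_0$.

1. The coordinates $s$ and $r\nu$ are uniquely determined and smooth, and $\nabla s$ is $\tau$ times a factor in $[\frac12,2]$.
2. At a point with $z>0$, take the value of $\ell(s)$ as the unit of length. Then $\Lambda(M_0)\ge\mu$, $\|\nabla u\|=O(1)$, $\|\nabla z\|^2\le2$, and
$$\nabla z=\nu+O(z)\,\tau,\qquad\nabla^2z=\Pi/z+O(1). \tag{6}$$
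3. In the same unit, for every number $h\ge0$, the vector $w=\nabla u+h\nabla z$ satisfies
$$\|(I-\Pi)w\|\ge\kappa\max\{\|w\|,\ z+h\}. \tag{7}$$

*Proof.* In the branching model the first two assertions are contained in Proposition 1. In the other two models the function has the form $V(\|x\|)$, and $M_0$ has the eigenvalues $V'(t)/t$ and $V''(t)+K_0V'(t)^2$. Here $V'(t)>0$ for $t>0$, and $V''(0)>0$ in the leaf model. So $M_0$ is positive definite for large $K_0$. The only stationary point is the center of a leaf, which lies on $\Gamma$.

For small $\rho_0$, the part of the tube over a cell stays within $\sigma/2$ units of that cell. The parts over nonadjacent cells are then disjoint, and any overlap takes place where a single model is valid. The tubular neighborhood theorem, applied to the three models, gives unique smooth coordinates.

Differentiating $(x-\gamma(s))^T\gamma'(s)=0$ and $r\nu=x-\gamma(s)$ gives

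$$\nabla s=\frac{\tau}{1-r\nu^T\gamma''},\qquad\nabla r=\nu,\qquad\nabla^2r=\frac\Pi r-\frac{\nu^T\gamma''}{1-r\nu^T\gamma''}\,\tau\tau^T .$$

The ratio of $\ell(s)$ to the unit of the cell is bounded above and below. Items 1 and 2 follow by compactness, after decreasing $\rho_0$.

For item 3, we show that there are constants $A\ge1$ and $\kappa_1>0$ such that, in a thin enough tube,

$$A\,|\tau^T\nabla u|+\nu^T\nabla u\ \ge\ \kappa_1(\|\nabla u\|+z). \tag{8}$$

Let $\gamma(s_0)$ be a stationary point of $u$, and put $t=s-s_0$. The tangent $\gamma'(s_0)$ is an eigenvector of the Hessian, with an eigenvalue $\lambda\ne0$. On its orthogonal complement the Hessian is at least $\lambda'I$ for some $\lambda'>0$. Taylor's formula gives

$$\tau^T\nabla u=\lambda t+O(t^2+r^2),\qquad\nu^T\nabla u\ge\lambda'r-O(t^2+r^2),\qquad\|\nabla u\|=O(|t|+r).$$

So (8) holds near $\gamma(s_0)$ for every $A\ge1$. Away from these neighborhoods, $|\tau^T\nabla u|$ is bounded away from zero on $\Gamma$, hence also in a thin tube. There (8) holds for large $A$.

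By (6) and (8), after decreasing $\rho_0$ again,

$$(A+1)\|(I-\Pi)w\|\ge A|\tau^Tw|+\nu^Tw\ge\kappa_1(\|\nabla u\|+z)+h/2 .$$

Since $\|w\|\le\|\nabla u\|+2h$, this proves (7). ∎

We make one more requirement on $\rho_0$. In the branching model, the exit arc as seen from $e_2$ stays within $45^\circ$ of the direction $e_3$, because $1-\xi(t)\le t$. The middle arc as seen from $0$ has direction $e_2$. In the outer model, the exit ray as seen from $0$ has direction $e_3$. We take $\rho_0$ so small that

> **(V)** within the cells, the tubes around these three arcs make angles of less than $60^\circ$ with the stated directions, as seen from the stated points.

## 3. A valley through the landscape

We now lower the landscape along $\Gamma$ to form a valley with a level floor. We then tilt the floor so that a single stationary point remains. The next proposition supplies the slope of the walls of the valley.

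**Proposition 3.** Let $\alpha\in(0,\frac12]$, $\rho\in(0,1]$ and $H\ge1$. There is $z_0\in(0,\rho/2)$ with the following property. For every sufficiently small $\beta>0$ there is a smooth function $h\ge0$ on $(0,\infty)$ such that:

1. $h=\beta/z$ near $0$, $h=0$ for $z\ge\rho$, and $zh\le\rho^2$ everywhere.
2. For $z\ge z_0$: $\ h'\ge-\alpha(h/z+1)$.
3. For $z\le z_0$: $\ h\ge H$, $\ zh\ge\beta$ and $h'\ge-h/z$.

*Proof.* Choose $z_0<\rho/2$ with $p(z_0)\ge H$, and let $\beta\le\alpha z_0H/2$. Let $\omega$ be smooth and nondecreasing, equal to 0 near $0$ and to 1 for $z\ge\beta/H$. Put

$$h(z)=\chi(z/\rho)\big(\omega(z)p(z)+\beta/z\big).$$

We have $\beta/H\le z_0$, and $\beta/z\le\alpha p(z)/2$ for $z\ge z_0$. Items 1 and 2 follow from (3).

For $z\le z_0$ the cutoff $\chi(z/\rho)$ equals 1. Then $h\ge p\ge H$ if $z\ge\beta/H$, and $h\ge\beta/z\ge H$ otherwise. Also $zh=\omega zp+\beta$ is nondecreasing and at least $\beta$. This gives item 3. ∎

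Given such a function $h$ with $\rho<\rho_0$, we set $z=\rho$ outside the tube of width $\rho$ and define

$$K=\frac2\beta,\qquad f_0=\exp\Big(Ku-K\int_z^\rho h\Big)\ \text{ off }\Gamma,\qquad f_0=0\ \text{ on }\Gamma .$$

**Proposition 4.** The parameters $\alpha,\rho,H,\beta$ can be chosen, depending on $c$ alone, so that:

1. $f_0$ is smooth, and near $\Gamma$ it is the product of $r^2$ and a smooth positive function.
2. $\nabla f_0\neq0$ off $\Gamma$.
3. $\Lambda(\nabla^2f_0)>0$ everywhere.

*Proof.* Near $\Gamma$ we have $h=\beta/z$, and $K\beta=2$. So $f_0$ is a constant multiple of $r^2\ell(s)^{-2}e^{Ku}$ there, which proves item 1. On $\Gamma$ the Hessian is a positive multiple of $I-\tau\tau^T$, so item 3 holds on $\Gamma$. Outside the tube, items 2 and 3 follow from Proposition 2 once $K\ge K_0$.

Now let $0<z\le\rho$ in the tube, and take $\ell(s)$ as the unit of length. Put $w=\nabla u+h\nabla z$ and $a=h/z$. Then $\nabla f_0=Kf_0w$, which is nonzero by (7). Also $\nabla^2f_0=Kf_0M$, where

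$$M=\nabla^2u+h\nabla^2z+h'\nabla z\nabla z^T+Kww^T .$$

By (2), $\nabla u\nabla u^T\preceq2ww^T+2h^2\nabla z\nabla z^T$. Moreover $h\le\rho a$ and $h^2=a\,zh\le\rho^2a$. With (6), we obtain

$$M\succeq M_0+a\Pi+h'\nabla z\nabla z^T+(K-2K_0)ww^T-O(\rho a)I. \tag{9}$$

The implied constants in this proof do not depend on $\alpha,\rho,H,\beta$. Write $\hat w=w/\|w\|$.

*First case: $z\ge z_0$.* Here $h'\nabla z\nabla z^T\succeq-2\alpha(a+1)I$. We also have $a\le z_0^{-2}$ and, by (7), $\|w\|\ge\kappa z_0$. If

$$K\ge2K_0+\kappa^{-2}z_0^{-4}, \tag{10}$$

it follows that $(K-2K_0)ww^T\succeq a\hat w\hat w^T$.

*Second case: $z<z_0$.* Here $h'\ge-a$, $h\ge H$, and $a/h^2=1/(zh)\le K/2$. Applying (2) with $t=\frac12$ to $h\nabla z=w-\nabla u$ gives

$$h'\nabla z\nabla z^T\succeq-\frac a{h^2}\Big(\frac32ww^T+3\nabla u\nabla u^T\Big)\succeq-\frac{3K}4ww^T-O(aH^{-2})I .$$

If $K\ge16K_0$, at least $\frac K8ww^T$ is left over in (9). By (7),

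$$\frac K8\|w\|^2\ge\frac K8\kappa^2h^2=\frac K8\kappa^2a\,zh\ge\frac{\kappa^2a}4 .$$

In both cases, for a constant $C_0$,

$$M\succeq M_0+\frac{\kappa^2a}4(\Pi+\hat w\hat w^T)-\big(2\alpha+C_0(\rho+\alpha+H^{-2})\,a\big)I .$$

The eigenvalues of $\Pi+\hat w\hat w^T$ are $0$, $1-\|\Pi\hat w\|$, $1+\|\Pi\hat w\|$, and $1$ repeated $n-3$ times. By (7), $\|\Pi\hat w\|\le\sqrt{1-\kappa^2}$, so $\Lambda(\Pi+\hat w\hat w^T)\ge c\kappa^2/2$. Now (1) yields

$$\Lambda(M)\ge\mu-4\alpha+\Big(\frac{c\kappa^4}8-2C_0(\rho+\alpha+H^{-2})\Big)a .$$

Choose $\alpha<\mu/4$, $\rho<\rho_0$ and $H$ so that the coefficient of $a$ is positive. These choices determine $z_0$. Since $z_0$ does not depend on $\beta$, we may then take $\beta$ small enough for Proposition 3, for (10) and for $K\ge16K_0$. ∎

These parameters are now fixed. Define $\theta=s^2\chi(z/\rho)$ in the tube and $\theta=0$ elsewhere. This is a smooth nonnegative function. Recall that $s=0$ corresponds to the point $x^*=5b_N$.

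**Proposition 5.** Let $q\ge1$. There is a constant $C_1=C_1(c,q)$ such that, with

$$E=(nN)^{C_1},\qquad\eta=E^{-6},\qquad f=f_0+\eta\theta,$$

the following holds on $B(0,7n)$ for every admissible $b$.

1. $\Lambda(\nabla^2f)>0$, and the derivatives of $f$ of order at most $q+1$ have norm at most $2E$.
2. The only stationary point of $f$ is $x^*$. It is the global minimizer, and $\nabla^2f(x^*)$ is positive definite.
3. If $\|\nabla f(x)\|<\eta/4$, then $b_N^Tx>\|x\|/2$.
4. If $\|x\|\ge6$, then $x^T\nabla f(x)\ge\eta$.

*Proof.* On each cell, $f_0$ is a rescaled copy of one of three fixed functions, multiplied by a constant. For the cells that meet $B(0,7n)$, both the unit of length and the multiplier lie between $(nN)^{-O(1)}$ and $(nN)^{O(1)}$. On these cells $|s|=O(n+N)$.

Apply Proposition 4 and compactness to the models. For large $C_1$ we get $E\ge16/\rho$ and

$$\Lambda(\nabla^2f_0)\ge\frac1E,\qquad f_0\ge\frac{z^2}E,\qquad\|\nabla f_0\|\ge\frac zE,\qquad|\tau^T\nabla f_0|\le Ez^2. \tag{11}$$

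The last inequality is asserted in the tube only, and uses $\tau^T\nabla(r^2)=0$. We can also arrange that the derivatives of $f_0$ and $\theta$ of order at most $q+1$ are bounded by $E$. Item 1 follows, since $\Lambda(\nabla^2f)\ge1/E-2\eta E>0$.

If $z\ge2E^{-4}$, then $\|\nabla f\|\ge z/E-\eta E\ge\eta$.

If $z<2E^{-4}$, then $\chi(z/\rho)=1$ nearby, so $\nabla\theta=2s\nabla s$ is parallel to $\tau$. By (11), the component of $\nabla f$ orthogonal to $\tau$ has norm at least $z/E-Ez^2$, which is positive unless $z=0$. When $z=0$ we have $\nabla f=2\eta s\tau$. So $x^*$ is the only stationary point. We have $f\ge0=f(x^*)$, and $\nabla^2f(x^*)$ is the sum of $2\eta\tau\tau^T$ and a positive multiple of $I-\tau\tau^T$. This proves item 2.

Still for $z<2E^{-4}$, (11) gives

$$|\tau^T\nabla f|\ge\eta|s|-4E^{-7}\ge\eta\big(|s|-\tfrac14\big).$$

Hence $\|\nabla f\|<\eta/4$ forces $z<2E^{-4}$ and $|s|<\frac12$. The point then lies in the tube around the outer exit ray, and item 3 follows from (V).

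Finally, let $\|x\|\ge6$. There $z$ is homogeneous of degree 0 and $f_0$ is homogeneous of degree $K$, so $x^T\nabla f_0=Kf_0$. In the tube,

$$x^T\nabla\theta=2\,|s|\,\|\gamma(s)\|\,\chi(z/\rho)\ge\chi(z/\rho).$$

Thus $x^T\nabla f\ge Kf_0+\eta\chi(z/\rho)$. If $z\le\rho/2$, the second term equals $\eta$. Otherwise the first is at least $\rho^2/(4E)\ge\eta$. ∎

## 4. Complexity analysis

Write $f_b$ for the function of Proposition 5. We show that an algorithm can discover the directions $b_1,b_2,\dots$ only one at a time.

**Definition 4.** Given $b$, a point $x$ *sees* the index $k\in\{1,\dots,N\}$ if $b_k^T(x-y_i)>\frac12\|x-y_i\|$ for some $i<k$.

**Proposition 6.** Let $1\le t\le N$, and let $b,b'$ be admissible sequences that agree at the indices $0,\dots,t$. Suppose that $x$ sees no index $k\ge t$, either for $b$ or for $b'$. Then $f_b=f_{b'}$ in a neighborhood of $x$.

*Proof.* Consider the branching cell of an interval $[i,k]$ with midpoint $m$. Every point of its well sees $m$, from $y_i$. By (V), so does every point of the cell in the middle tube. Every point of the cell in the exit tube sees $k$, from $y_m$. In an outer cell, every point of the exit tube sees $N$, from $y_0$.

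If $i\ge1$, the ball of $[i,k]$ is contained in the well centered at $y_i$, so all its points see $i$. Hence, for either sequence, the ball of $[i,k]$ can contain $x$ only if $i<t$. Such a ball is the same for both sequences. It follows that $x$ belongs to the same cells for $b$ and for $b'$. It suffices to compare the two functions near $x$ within each of these cells.

In a leaf cell $[i,i+1]$, the function is determined by $b_0,\dots,b_{i+1}$, and $i+1\le t$.

In a branching cell $[i,k]$, the function is a fixed multiple of $\|x-y_i\|^K$, modified on four closed sets: the well and the three tubes. The entry tube and its modification are determined by $b_0,\dots,b_i$. The well and the middle tube, with their modifications, are determined by $b_0,\dots,b_m$. If either of them contains $x$ for one of the two sequences, then $m<t$. The exit tube and its modification are determined by $b_0,\dots,b_k$. If it contains $x$ for one of the two sequences, then $k<t$. So each modification is either the same for both sequences, or absent near $x$ for both.

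The same reasoning applies to the two tubes of an outer cell. ∎

We now draw $b$ at random. Fix $b_0$. For $k=1,\dots,N$, let $b_k$ be uniform among the unit vectors orthogonal to every $b_i$ for which $[i,k]$ is dyadic. There are at most $d+1$ such indices $i$. The resulting sequence is admissible.

**Proposition 7.** Suppose that a deterministic algorithm produces points $x_1,\dots,x_N$ of $B(0,7n)$, choosing each one from the derivatives of $f_b$ at the preceding ones. Then $x_N$ sees $N$ with probability at most $5^{-d}$.

*Proof.* Let $G_t$ be the event that, for each $j\le t$, the point $x_j$ sees no index $k\ge j$. Let $G_0$ be the sure event.

Take two sequences in $G_{t-1}$ that agree at the indices $0,\dots,t-1$. By Proposition 6 and induction, they lead to the same points and the same answers at steps $1,\dots,t-1$, and hence to the same $x_t$. On $G_{t-1}$, therefore, $x_t$ coincides almost surely with a function $X_t$ of $b_0,\dots,b_{t-1}$. One may take for $X_t$ the conditional mean of $x_t$ given these vectors and $G_{t-1}$.

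A uniform unit vector in $\mathbb R^m$ has inner product at least $\frac12$ with a given unit vector with probability at most $e^{-m/8}$ (Ball [3], Lemma 2.2). For $k\ge t$ and $i<k$, the vector $X_t-y_i$ is determined by $b_0,\dots,b_{k-1}$. Given these, $b_k$ is uniform on the unit sphere of a subspace of dimension at least $n-d-1\ge30d$. Summing over the pairs $(i,k)$, we obtain

$$\Pr(G_{t-1}\setminus G_t)\le N^2e^{-30d/8}.$$

So $G_N$ fails with probability at most $(8e^{-15/4})^d\le5^{-d}$. On $G_N$, the point $x_N$ does not see $N$. ∎

We can now state the main result.

**Theorem.** For every $c\in(0,1]$ and every integer $q\ge1$ there is a constant $C$ with the following property. Let $d\ge1$ and $n\ge32d$, and put $\varepsilon=(n2^d)^{-C}$. Let $\Phi$ be a compact convex set with $B(0,1)\subseteq\Phi\subseteq B(0,n)$, for instance the cube $[-1,1]^n$. For every randomized algorithm that makes fewer than $2^d$ evaluations, there is a mapping $F$ such that:

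1. $F$ is $c$-almost monotone and $q$-normalized, and it is the gradient of a smooth function.
2. The variational inequality has a unique solution. This solution is interior to $\Phi$, it is the global minimizer of that function, and $F'$ is positive definite there.
3. The algorithm returns a point with $g\le\varepsilon$ with probability at most $5^{-d}$.

In particular, taking $d=\lfloor n/32\rfloor$, at least $2^{\lfloor n/32\rfloor}$ evaluations are needed to reach a gap of $2^{-2Cn}$ with probability $\frac12$.

*Proof.* For admissible $b$, put $F_b(x)=\nabla f_b(7x)/(2\cdot7^qE)$. Item 1 follows from Proposition 5.

Let $\bar g$ be the gap function of $\nabla f_b$ on $7\Phi$, so that $g(x)=\bar g(7x)/(2\cdot7^{q+1}E)$. If $\|x\|\ge6$, then $\bar g(x)\ge x^T\nabla f_b(x)\ge\eta$. If $\|x\|\le6$, then $B(x,1)\subseteq7\Phi$, so $\bar g(x)\ge\|\nabla f_b(x)\|$. Together with Proposition 5, these inequalities give item 2. They also show that every point with $\bar g<\eta/4$ sees $N$.

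Choose $C$ so that $\varepsilon<\eta/(8\cdot7^{q+1}E)$. Then $g(x)\le\varepsilon$ implies that $7x$ sees $N$.

Fix the random choices of the algorithm. We may suppose that it makes exactly $N-1$ evaluations, and regard its output as an $N$-th point. By Proposition 7, it succeeds with probability at most $5^{-d}$ over $b$. The same bound holds after averaging over its random choices. Hence some $b$ satisfies item 3. ∎

**Corollary.** An invariant Jacobian condition is polynomial if and only if every matrix that it admits has a positive semidefinite symmetric part.

*Proof.* Suppose that all admitted matrices have this property. Then $F$ is monotone, so every solution $x^*$ satisfies the Minty inequality $(x-x^*)^TF(x)\ge0$ on $\Phi$. Theorem 1.5 of [2] states that, when such a point exists and $F$ is $L$-Lipschitz and bounded by $M$, a gap of $\varepsilon$ can be reached in time polynomial in $n$, $\log L$ and $\log(M/\varepsilon)$. It applies to the cube, so the condition is polynomial.

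Conversely, let $J\in\mathcal C_k$, and let $v$ be a unit vector with $v^TJv=-a<0$. For every $n>k$, the cone $\mathcal C_n$ contains $\operatorname{diag}(J,tI_{n-k})$, with $t$ independent of $n$. Average the conjugates of this matrix by the orthogonal maps that fix $v$. The average lies in the convex hull of a compact subset of $\mathcal C_n$, and it equals

$$-a\,vv^T+t_n(I-vv^T),\qquad t_n=\frac{\operatorname{tr}J+a+(n-k)t}{n-1}.$$

Let $T\ge a$ be an upper bound for all the $t_n$, and put $c=a/T$. After adding a positive semidefinite matrix, scaling and rotating, we find that $I-(1+c)ww^T\in\mathcal C_n$ for every unit vector $w$.

Now let $S$ be symmetric with $\lambda_1+c\lambda_2\ge0$, and let $w$ be a unit eigenvector for $\lambda_1$. Then $\lambda_2\ge0$ and $S\succeq\lambda_2\big(I-(1+c)ww^T\big)$, so $S\in\mathcal C_n$.

The condition thus admits all the mappings of the Theorem, for this $c$ and all $n>k$. With $n=32d$, they require $2^d$ evaluations, while $n+\log(1/\varepsilon)=O(d)$. The condition is not polynomial. ∎

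**Remarks.**

1. For $n=32d$ the lower bound is at least $\varepsilon^{-\kappa'}$, where $\kappa'>0$ depends on $c$ and $q$. For normalized gradient mappings on the cube, the projected gradient method reaches a gap $\varepsilon$ in $\mathrm{poly}(n)/\varepsilon^2$ steps. In this regime the complexity of the symmetric problem therefore lies between two positive powers of $1/\varepsilon$ for every $c>0$. For $c=0$ it is polylogarithmic.

2. The offending direction has to vary. Suppose that $F(x)+Mvv^Tx$ is monotone for a known unit vector $v$. The mappings $F(x)+M(v^Tx-t)v+\varepsilon'x$, with $\varepsilon'>0$ small, are strongly monotone. Their solutions $x(t)$ are $(M/\varepsilon')$-Lipschitz in $t$. Bisection on the equation $v^Tx(t)=t$ then reduces the problem to logarithmically many monotone ones. This covers every affine mapping with $\lambda_2\ge0$.

3. Our mappings satisfy $\lambda_1+\lambda_2>0$ on $\Phi$. The system $\dot x=-F(x)$ therefore meets the Euclidean matrix-measure criterion for $k$-contraction of Wu, Kanevskiy and Margaliot [15], for every $k\ge2$. That criterion does not suffice for computing an equilibrium with a number of evaluations polynomial in $n$ and $\log(1/\varepsilon)$.

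## 5. Conclusion

Within the class of invariant Jacobian conditions, monotonicity is necessary as well as sufficient for polynomial evaluation complexity. One negative eigenvalue, bounded by any fixed fraction of the next one, makes the worst case exponential at high accuracy. Symmetry, smoothness, uniqueness of the solution and local quadratic convergence of Newton's method do not prevent this.

The result concerns evaluations, and makes no claim about mappings given by explicit formulas. Our constant $C$ grows very quickly as $c\to0$, so the proof does not cover a tolerance such as $c=1/n$. It also needs a dimension proportional to the depth of the nesting. We do not know whether, for $c<1$ and a fixed dimension $n\ge2$, a number of evaluations polynomial in $\log(1/\varepsilon)$ is enough.
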